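\documentclass[1p]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathbb{S}^N}
\newcommand{\PSD}{\mathbb{S}^N_+}
\newcommand{\NN}{\mathcal{N}^N}
\newcommand{\DNN}{\mathcal{D}^N}
\newcommand{\Lin}{\mathcal{L}}

\begin{document}

\begin{frontmatter}
\title{Jordan configurations in the doubly nonnegative relaxation of the quadratic assignment problem: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jordan symmetry reduction restricts a conic optimization problem to a so-called admissible subspace. For the doubly nonnegative relaxation of the quadratic assignment problem, Brosch and De Klerk [Optimization Methods and Software 37(6), 2022] showed that, under mild assumptions, these subspaces have a nonnegative basis with disjoint supports and are Jordan configurations. Their proof rests on two structure theorems for positive projections. We give a short, self-contained proof in which one inner product computation takes the place of both. The same computation shows that one of the assumptions is redundant. We also give an orthogonal projection that preserves the doubly nonnegative cone, but neither the semidefinite nor the nonnegative cone.
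\end{abstract}

\begin{keyword}
Quadratic assignment problem \sep Doubly nonnegative cone \sep Symmetry reduction \MSC 90C22 \sep 15B48
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper is about the subspaces that can occur in the symmetry reduction of a doubly nonnegative program, that is, a program whose matrix variable is both positive semidefinite and entrywise nonnegative. The program of interest is the relaxation by Zhao et al.\ \cite{zhao} of the quadratic assignment problem (QAP)
\[
  \min_{\varphi\in S_n}\ \sum_{i,j=1}^n a_{ij}b_{\varphi(i)\varphi(j)},
\]
in which the symmetric matrices $A=(a_{ij})$ and $B=(b_{ij})$ are given and $\varphi$ runs over the permutations of $[n]=\{1,\ldots,n\}$.

The use of symmetry in semidefinite programming goes back to Schrijver \cite{schrijver}, and De Klerk and Sotirov \cite{dks} applied it to the QAP. Permenter and Parrilo \cite{pp,permenter} replaced the symmetry group by an orthogonal projection that preserves the cone and the affine constraints. Brosch and De Klerk \cite{bdk} carried this \emph{Jordan reduction} over to the doubly nonnegative cone. Their main theorem \cite[Theorem 4.1]{bdk}, restated as Theorem~\ref{thm:main} below, says that for the QAP the range of such a projection has a combinatorial structure, under mild assumptions.\footnote{Results in \cite{bdk} and \cite{pp} are numbered as in the arXiv versions.}

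The proof in \cite{bdk}, the only one we know of, imports two structure theorems. One is the normal form of nonnegative projection matrices by Belitskii and Lyubich \cite[Theorem 2.1.11]{bl}. The other identifies the ranges of positive unital projections with Jordan subalgebras \cite[Theorem 2.1]{pp}, and is based on arguments of St{\o}rmer \cite{stormer}. The proof also uses the characterization of admissible subspaces in \cite[Theorem 5.2.4]{permenter}, a projection computed in \cite{toric}, and explicit formulas for the second and fourth powers of the resulting matrix. The proof below needs none of these, and assumes nothing beyond the spectral theorem for symmetric matrices.

\subsection*{Outline and contributions of this paper}
Section~\ref{sec:prelim} fixes the definitions. In Section~\ref{sec:split} we prove a splitting lemma and apply it twice, once to the entries of a matrix and once to its eigenvalues. Section~\ref{sec:qap} completes the proof of the theorem. Section~\ref{sec:assumptions} is not needed for that proof. It shows that the semidefinite positivity assumption can be dropped, and answers two questions from \cite[Section 3]{bdk}.

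\section{Preliminaries on admissible subspaces}\label{sec:prelim}
We work in the space $\Sym$ of real symmetric $N\times N$ matrices, with inner product $\langle X,Y\rangle=\mathrm{trace}(XY)$ and Jordan product $X\circ Y=\frac12(XY+YX)$. We write $\PSD$ for the positive semidefinite cone, $\NN$ for the cone of entrywise nonnegative matrices in $\Sym$, and $\DNN=\PSD\cap\NN$. The identity matrix $I$, the all-ones matrix $J$ and the all-ones vector $\one$ have order $N$, unless a subscript says otherwise. Throughout, $S$ is a subspace of $\Sym$ and $P_S$ is the orthogonal projection onto it.

Consider the problem
\[
  \inf\{\langle C,X\rangle \mid X\in (X_0+\Lin)\cap\DNN\},
\]
where $C,X_0\in\Sym$ and $\Lin\subseteq\Sym$ is a subspace.

\begin{defn}[\cite{pp,bdk}]
The subspace $S$ is \emph{admissible} for this problem if $P_S$ maps each of the sets $\DNN$, $X_0+\Lin$ and $C+\Lin^\perp$ into itself. It is \emph{unital} if some $e\in S$ satisfies $e\circ X=X$ for all $X\in S$.
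\end{defn}

The unit $e$ is not required to be the identity matrix.

\begin{defn}
The subspace $S$ is a \emph{Jordan configuration} if it has a basis of $0/1$ matrices with sum $J$, contains $I$, and is closed under the Jordan product.
\end{defn}

Here, as in \cite{bdk}, a partition of $[N]\times[N]$ is identified with the span of its characteristic matrices. The last condition only has to be checked for squares, because
\begin{equation}\label{eq:polar}
  2\,X\circ Y=(X+Y)^2-X^2-Y^2 .
\end{equation}

\section{Splitting into positive and negative parts}\label{sec:split}
It is a familiar principle that the positive and negative parts of a fixed point of a suitable positive map are fixed as well; see \cite{schaefer} for Banach lattices and \cite[Section 2.2]{sbd} for trace preserving maps. For an orthogonal projection it takes the following form, which does not mention a cone.

\begin{lem}\label{lem:split}
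If $U-V\in S$, $\langle U,V\rangle=0$ and $\langle P_S(U),V\rangle\geq0$, then $U,V\in S$.
\end{lem}
\begin{proof}
The matrix $R=U-P_S(U)$ is orthogonal to $S$, hence to $P_S(U)$ and to $U-V$. So $\langle R,R\rangle=\langle R,U\rangle=\langle R,V\rangle=-\langle P_S(U),V\rangle\leq0$, and $R=0$.
\end{proof}

We first split by the signs of the entries. In the next proof, the shift by $rI$ is taken from \cite[Proposition 3.6]{bdk}, and the second paragraph proves the classical fact that a vector sublattice of $\mathbb{R}^d$ has a basis with disjoint supports.

\begin{prop}\label{prop:entries}
Suppose that $P_S(\NN)\subseteq\NN$, or that $I\in S$ and $P_S(\DNN)\subseteq\DNN$. Then $S$ has a basis of nonnegative matrices with pairwise disjoint supports.
\end{prop}
\begin{proof}
We have $\langle P_S(U),V\rangle\geq0$ for all $U,V\in\NN$. In the first case this is clear. In the second, let $\Delta\in\DNN$ be the diagonal part of $V$, and take $r$ so large that $U+rI\in\DNN$. Then
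\[
  \langle P_S(U),V\rangle=\langle U,P_S(\Delta)\rangle+\langle P_S(U+rI),V-\Delta\rangle\geq0 .
\]
By Lemma~\ref{lem:split}, the entrywise positive and negative parts $X^+,X^-$ of any $X\in S$ lie in $S$. So does the entrywise minimum $\min(X,Y)=X-(X-Y)^+$ of any $X,Y\in S$.

Choose nonzero, nonnegative $M_1,\ldots,M_d\in S$ with pairwise disjoint supports and with $d$ as large as possible. If they do not span $S$, some nonzero $X\in S$ is orthogonal to all of them. By maximality, the support of $X^++X^-$ meets that of some $M_i$, and so $\langle X^+,M_i\rangle=\langle X^-,M_i\rangle>0$. Replacing $M_i$ by the two matrices $\min(M_i,X^+)$ and $\min(M_i,X^-)$ now increases $d$, a contradiction.
\end{proof}

Next we split by the signs of the eigenvalues. The \emph{spectral decomposition} of $X$ is $X=\sum_{j=1}^m\lambda_jQ_j$, where $\lambda_1>\dots>\lambda_m$ are the distinct eigenvalues, and the \emph{spectral projections} $Q_j$ project orthogonally onto the eigenspaces.

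\begin{prop}\label{prop:eigen}
Suppose that $I\in S$ and $P_S(\PSD)\subseteq\PSD$. Then $S$ contains the spectral projections of every $X\in S$, and hence also $X^2$.
\end{prop}
\begin{proof}
For real $t$, the matrices $U=\sum_{\lambda_j>t}(\lambda_j-t)Q_j$ and $V=\sum_{\lambda_j<t}(t-\lambda_j)Q_j$ are positive semidefinite, with $\langle U,V\rangle=0$ and $U-V=X-tI\in S$. So $U\in S$ by Lemma~\ref{lem:split}. Taking $t=\lambda_2,\ldots,\lambda_m,\lambda_m-1$ in turn gives $Q_1,\ldots,Q_m\in S$.
\end{proof}

\section{Admissible subspaces for the quadratic assignment problem}\label{sec:qap}
Let $N=n^2$, and put
\[
  K=(J_n-I_n)\otimes(J_n-I_n),\qquad T=I_n\otimes(J_n-I_n)+(J_n-I_n)\otimes I_n .
\]
These are $0/1$ matrices with $I+T+K=J$. Writing $E_{jj}$ for the diagonal matrix units of order $n$, the relaxation of \cite{zhao} reads
\begin{align}
  \min\enspace&\langle B\otimes A,Y\rangle\label{eq:qap}\\
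  \mathrm{s.t.}\enspace&\langle I_n\otimes E_{jj},Y\rangle=\langle E_{jj}\otimes I_n,Y\rangle=1\quad\text{for }j\in[n],\nonumber\\
  &\langle T,Y\rangle=0,\quad\langle J,Y\rangle=n^2,\quad Y\in\DNN.\nonumber
\end{align}
Thus $C=B\otimes A$, the solution set of the equations is $X_0+\Lin$, and $\Lin^\perp$ is spanned by their coefficient matrices. In particular, $I,T,J,K\in\Lin^\perp$.

\begin{thm}[Theorem 4.1 in \cite{bdk}]\label{thm:main}
Let $n>2$, and let $S$ be admissible for \eqref{eq:qap}.
\begin{enumerate}
  \item If $I\in S$ or $P_S(\NN)\subseteq\NN$, then $S$ has a basis of nonnegative matrices with pairwise disjoint supports.
  \item If $S$ is unital and $P_S(\PSD)\subseteq\PSD$, then $S$ is a Jordan configuration.
\end{enumerate}
\end{thm}
\begin{proof}
The first claim is Proposition~\ref{prop:entries}. For the second we use the matrix
\[
  Z=\frac1n I+\frac1{n(n-1)}K,\qquad\text{which satisfies } Z\one=\one .
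\]

\emph{Step 1: $Z\in S$.} The matrix $Z$ solves the equations in \eqref{eq:qap}, so $P_S(Z)$ does too. Thus $Z-P_S(Z)$ lies in $\Lin$ and is orthogonal to $Z\in\Lin^\perp$. It is also orthogonal to $P_S(Z)$, so it is zero.

\emph{Step 2: $I\in S$.} Let $e$ be the unit of $S$ and $F=I-e$, so that $F\circ X=0$ for all $X\in S$. Taking traces shows that $F$ is orthogonal to $S$. Hence $e=P_S(I)\in\DNN$, and the off-diagonal entries of $F$ are nonpositive. Moreover,
\[
  \langle F,J\rangle=\one^TF\one=\one^T(F\circ Z)\one=0 .
\]
So $F$ is orthogonal to $J-nZ=T+\frac{n-2}{n-1}K$, which is zero on the diagonal and positive everywhere else. This forces $F$ to be diagonal, and then
\[
  \langle F,F\rangle=\langle F,I-e\rangle=\langle F,I\rangle=\langle F,J\rangle=0 .
\]

\emph{Step 3: conclusion.} By Step 2 and Proposition~\ref{prop:eigen}, $S$ is closed under squaring and contains the spectral projections of $K\in\mathrm{span}\{I,Z\}$. The eigenvalues of $J_n-I_n$ are $n-1$, which is simple, and $-1$. As $n>2$, the eigenvalue $(n-1)^2$ of $K$ is therefore simple. Its eigenvector is $\one$, so $J\in S$. Expand $J$ in the basis from the first claim. Since the supports are disjoint, the terms of this expansion are $0/1$ matrices, and they form a basis of $S$.
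\end{proof}

\begin{rem}
The matrix $Z$ is the one computed in \cite{toric}, and the idea of obtaining $I$ and $J$ from it is due to \cite{bdk}. There $I\in S$ comes last, as a consequence of the $0/1$ basis, whose construction needs the proviso in the first claim. Here $I\in S$ comes first, so the second claim is proved without that proviso.
\end{rem}

\section{Weakening the assumptions}\label{sec:assumptions}
Brosch and De Klerk ask in \cite[Section 3]{bdk} whether an orthogonal projection that preserves $\DNN$ has to preserve $\PSD$, and whether it has to preserve $\NN$. When $I\in S$ they show that it preserves $\NN$. A third application of Lemma~\ref{lem:split} gives the same for $\PSD$.

\begin{prop}\label{prop:dnn}
For any $N$, if $I\in S$ and $P_S(\DNN)\subseteq\DNN$, then $S$ is closed under the Jordan product and $P_S(\PSD)\subseteq\PSD$.
\end{prop}
\begin{proof}
Let $X\in S\cap\NN$ have spectral decomposition $\sum_{j=1}^m\lambda_jQ_j$. We show by induction that $Q_k\in S$ for $k<m$. Assume that $Q_1,\ldots,Q_{k-1}\in S$, and for $s>0$ set
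\[
  U=\sum_{j\leq k}\exp(s\lambda_j)\,Q_j,\qquad
  V=c\sum_{j>k}(\lambda_{k+1}-\lambda_j)\,Q_j,\qquad
  c=\frac{\exp(s\lambda_k)}{\lambda_k-\lambda_{k+1}} .
\]
Both matrices are positive semidefinite, and $\langle U,V\rangle=0$. Also $U-V\in S$, since it differs from $c(X-\lambda_{k+1}I)$ by a linear combination of $Q_1,\ldots,Q_{k-1}$.

The matrix $\exp(sX)=\sum_{j=1}^m\exp(s\lambda_j)Q_j$ is nonnegative, by its power series. Each entry of $U$ either vanishes for all $s$, or has the same leading term for $s\to\infty$ as the corresponding entry of $\exp(sX)$. So for large $s$ we have $U\in\DNN$, and hence $\langle P_S(U),V\rangle\geq0$. Lemma~\ref{lem:split} gives $U\in S$, and thus $Q_k\in S$.

It follows that $Q_m=I-\sum_{j<m}Q_j$ and $X^2$ lie in $S$ as well. The cone $S\cap\NN$ spans $S$ by Proposition~\ref{prop:entries}, so \eqref{eq:polar} shows that $S$ is closed under the Jordan product.

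Finally, let $Y\in\PSD$, and let $\lambda$ be an eigenvalue of $P_S(Y)$ with spectral projection $Q$. Being a polynomial in $P_S(Y)$, the matrix $Q$ lies in $S$. Therefore $\lambda\,\mathrm{trace}(Q)=\langle P_S(Y),Q\rangle=\langle Y,Q\rangle\geq0$.
\end{proof}

\begin{cor}
For $n>2$, an admissible subspace for \eqref{eq:qap} is a Jordan configuration if and only if it is unital.
\end{cor}
\begin{proof}
Let $S$ be admissible and unital. Steps 1 and 2 above do not use $P_S(\PSD)\subseteq\PSD$, so $I\in S$. Now apply Proposition~\ref{prop:dnn} and Theorem~\ref{thm:main}. Conversely, a Jordan configuration has the unit $I$.
\end{proof}

Without the identity matrix, both questions have a negative answer. The same example shows that the proviso in the first claim of Theorem~\ref{thm:main} cannot be omitted.

\begin{prop}
For $n=3$ and $A=B=0$, problem \eqref{eq:qap} has an admissible subspace $S$ that has no nonnegative basis with disjoint supports, and for which $P_S$ preserves neither $\mathcal{N}^9$ nor $\mathbb{S}^9_+$.
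\end{prop}
\begin{proof}
Let $S$ be spanned by $G=J+3I$ and $H=K-T=2K+I-J$. The matrix $H$ has zero diagonal and off-diagonal entries $\pm1$. It satisfies $H\one=0$, and its eigenvalues on $\one^\perp$ are $3$ and $-3$. Consequently
\[
  G\pm H\in\mathcal{D}^9,\qquad J-I\pm H\in\mathcal{N}^9,\qquad 3I-\tfrac13J\pm H\in\mathbb{S}^9_+ .
\]
The last two matrices add up to $\frac23(G\pm3H)$, so $\langle X,G\pm3H\rangle\geq0$ for all $X\in\mathcal{D}^9$. From $\langle G,G\rangle=216$, $\langle H,H\rangle=72$ and $\langle G,H\rangle=0$ we get
\[
  432\,P_S(X)=\langle X,G+3H\rangle\,(G+H)+\langle X,G-3H\rangle\,(G-H),
\]
and hence $P_S(\mathcal{D}^9)\subseteq\mathcal{D}^9$. Since $S\subseteq\Lin^\perp$, $Z=\frac1{12}(G+H)\in S$ and $C=0$, the subspace $S$ is admissible.

Every nonzero, nonnegative matrix in $S$ has a positive diagonal, so no two of them have disjoint supports. By Proposition~\ref{prop:entries}, $P_S$ does not preserve $\mathcal{N}^9$. Lastly, $P_S$ maps the positive semidefinite matrix $3I-\frac13J+H$ to $\frac13G+H$, which has the eigenvalue $-2$.
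\end{proof}

\section{Concluding remarks}
We have seen in Section~\ref{sec:split} that the disjoint supports and the closure under squaring have a common cause: the subspace $S$ contains the positive parts of its elements, entrywise and spectral. The QAP enters in Section~\ref{sec:qap} only through the matrix $Z$. The objective plays no role there, so Theorem~\ref{thm:main} holds for any linear objective function. Propositions~\ref{prop:entries} and~\ref{prop:dnn} apply to any doubly nonnegative program. For instance, all admissible subspaces for the $\vartheta'$-function of a graph contain $I$ \cite[Section 5]{bdk}, and they are therefore all Jordan algebras.

\end{document}
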